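# Reconstructing Training Data from Early-Stopped Logistic Regression: A Sharp Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a convex model be trained before it reveals a missing training record? Balle, Cherubin and Hayes showed that an adversary who knows all the other records can recover that record from the exact optimum of a logistic regression. We determine how far this extends to finite training. We consider full-batch gradient descent from zero with unit step size, records in the unit ball, and ridge parameter $1/\kappa$. After $(\frac12+\varepsilon)\kappa\ln\kappa$ steps, a closed-form attack approximately recovers any target whose norm is known and whose residual is bounded away from zero, for every dataset size and dimension. The constant $\frac12$ is optimal. For each stopping time between $\varepsilon\kappa\ln\kappa$ and $(\frac12-\varepsilon)\kappa\ln\kappa$, we construct datasets on which the trained weights encode a prescribed local Boolean function of the target and, to $\kappa^{\Omega(\varepsilon)}$ bits of precision, nothing else. The construction uses no intercept and targets on a small hypercube. Under a standard cryptographic assumption, training can thus encrypt the target: a key holder reconstructs it, while no efficient informed adversary can.

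**Index Terms:** reconstruction attacks, logistic regression, early stopping, lower bounds

## I. Introduction

An *informed adversary* knows the training algorithm, the released model, and every training record except one. Balle, Cherubin and Hayes [1] used this adversary to study how much a model reveals about a single record. Their first theorem treats generalized linear models. The gradients of all records balance at the optimum, so the adversary obtains the missing gradient by subtraction and reads the record from it.

This argument needs the optimum, whereas training stops after finitely many steps. One might expect the difference to be minor. Full-batch gradient descent is deterministic, the adversary can rerun it, and on a strongly convex objective every step is a contraction. The two obstacles to inverting training identified in [1], non-convexity and randomness, are both absent.

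We show that finite training time is an obstacle in its own right, and we locate the time at which it disappears for logistic regression. After that time, a small correction to the attack of [1] works on every dataset. Before it, the known records can make gradient descent compute a function of the missing record and then erase the record itself. This is possible even though the missing record's gradient is essentially the same at every step, including the last.

### A. Overview of Contributions and Paper Outline

Section II fixes the setting: records in the unit ball, zero initialization, unit step size, and ridge parameter $1/\kappa$.

Our first contribution is an attack that uses one shadow model (Section III). After $T\ge2\kappa$ steps, it estimates the gradient of the target $z$ within $50\,T\kappa^{-1/2}e^{-T/\kappa}\|z\|$. The bound involves neither the number of records nor the dimension, and it becomes small just after $T=\frac12\kappa\ln\kappa$.

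Our second and main contribution is a matching construction (Section IV). For $\varepsilon\kappa\ln\kappa\le T\le(\frac12-\varepsilon)\kappa\ln\kappa$, gradient descent can evaluate any Boolean map of constant locality whose size is at most a small power of $\kappa$. Every other dependence on the target is exponentially small.

Section V draws two consequences for weights released with finite precision. The threshold $\frac12\kappa\ln\kappa$ is sharp, unconditionally. Moreover, assuming for example that quadratic residuosity is hard, a model can contain an accurate copy of the target that no efficient attack recovers without a secret key.

These lower bounds are worst-case. The dataset is designed for the given $T$, the model has no intercept, and the target's norm is a small inverse power of $\kappa$. We do not claim that early stopping protects natural datasets.

## II. Reconstruction after Finite Training

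### A. Threat Model

We multiply each feature vector by its label in $\{\pm1\}$, so a record is a vector $z\in\mathbb R^d$. We assume $\|z\|\le1$. Given $n$ records and an integer $\kappa\ge4$, the model developer runs

$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\nabla F(\theta_t),$$

on the objective

$$F(\theta)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-\langle z_i,\theta\rangle}\big)+\frac{\|\theta\|^2}{2\kappa}.$$

The developer releases $\theta_T$. *Release at precision $b$* means that each coordinate is rounded to the nearest multiple of $2^{-b}$.

As in [1], the last record $z=z_n$ is the *target*, and the others form the *fixed dataset*. The adversary knows the fixed dataset, $\kappa$, $T$ and the released model. We write $F_0$ for $F$ with the target's term deleted, keeping the factor $1/n$.

Let $\sigma(s)=1/(1+e^{-s})$. The target's *residual* at step $t$ is $r_t=\sigma(-\langle z,\theta_t\rangle)$, and the gradient of its loss is $-r_tz$.

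### B. Error Metric

A candidate $\hat z$ has *relative error* $\|\hat z-z\|/\|z\|$. An estimate of $r_Tz$ gives the direction of $z$ if the residual is not too small. The scale can be fixed by an intercept coordinate, as in [1], or by knowledge of $\|z\|$. We use the latter. In our lower bounds the norm is public and the residual is always close to $1/2$.

### C. Further Related Work

*Provable reconstruction.* The closest result is [1, Theorem 1]. Attacks and identifiability results for richer models also commonly start from a converged model [2]–[4]. Cairney-Leeming, Bombari and Mondelli [5] establish a sharp transition for reconstruction as a function of the privacy budget. Levi and Dagan [6] construct distributions on which accurate convex learners admit efficient reconstruction. Watkins and Arora [7] prove differential privacy for finite gradient descent iterates on a randomly perturbed objective. We know of no earlier threshold in training time, or computational lower bound, for informed reconstruction from noiseless gradient descent on logistic regression.

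*Computing with gradient descent.* Chatziafratis, Roughgarden and Wang [8] simulate computations with online gradient descent on a soft-margin SVM by choosing the sequence of examples. Abbe and Sandon [9] emulate learning algorithms by choosing a network and its initialization. Here only an unordered dataset is chosen, and every step applies the same smooth contraction.

*Poisoning and backdoors.* Poisoned data [10] and corrupted pretrained weights [11] can increase leakage about other records. Goldwasser et al. [12] use cryptography to plant backdoors in a model's predictions. In our example, a key controls access to a training record.

## III. A Closed-Form Attack on Gradient Descent

At the optimum, $n\nabla F_0$ equals the target times its residual. This is the identity behind [1, Theorem 1]. Using it at $\theta_T$ incurs an error of exactly $n\|\nabla F(\theta_T)\|$. The usual bound on this error, $ne^{-T/\kappa}$, is small only after $\kappa\ln n$ steps.

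To remove the dependence on $n$, the adversary trains one shadow model [13], denoted $\bar\theta_T$, with the zero vector in place of the target. It then computes

$$\hat v=n\big(\nabla F_0(\theta_T)-\nabla F_0(\bar\theta_T)\big).$$

**Theorem 1 (Attack after finite training).** *For every fixed dataset, every target $z$ and every $T\ge2\kappa$,*

$$\|\hat v-r_Tz\|\le 50\,\frac{T}{\sqrt\kappa}\,e^{-T/\kappa}\,\|z\|.$$

All proofs are in the appendix. The factor $\frac12$ in the resulting threshold has a simple explanation. The optimum has norm $O(\sqrt\kappa)$, and the distance to it shrinks like $e^{-t/\kappa}$. After about $\frac12\kappa\ln\kappa$ steps, no margin can change appreciably, so the curvature of the objective stops changing along the run. The next section shows what a changing curvature can do.

## IV. Programming Gradient Descent with the Fixed Dataset

### A. Main Result

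A map $f:\{\pm1\}^k\to\{\pm1\}^m$ is *$q$-local* if each output depends on at most $q$ inputs.

**Theorem 2 (Training evaluates local maps).** *Fix $\varepsilon\in(0,\frac14)$ and an integer $q\ge1$. Let $\kappa$ be sufficiently large, let $B=\lfloor\kappa^{\varepsilon/50}\rfloor$, and suppose*

$$\varepsilon\kappa\ln\kappa\le T\le\left(\tfrac12-\varepsilon\right)\kappa\ln\kappa.\tag{1}$$

*Let $f:\{\pm1\}^k\to\{\pm1\}^m$ be $q$-local, with $q\le k$ and $km\le B$. In time $\mathrm{poly}(\kappa)$ one can compute a fixed dataset with $n,d\le\kappa$, numbers $\xi\ge\kappa^{-\varepsilon}$ and $w^*\ge1/(32q)$, and a vector $\theta^\circ$ with all but two entries in $\{0,w^*\}$, such that the following holds. For every $x\in\{\pm1\}^k$, the target $z_x=(\xi x,0,\dots,0)$ lies in the unit ball, and training with it gives:*

1. $\big\|\theta_T-(0_k,\;w^*f(x),\;\theta^\circ)\big\|\le2^{-B}$;
2. $0.49\le r_t\le0.51$ *for all $t\ge0$.*

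The weights on the target's own features therefore vanish at time $T$, up to $2^{-B}$, although the target pushes on them at every step.

### B. Construction Strategy

*Clocks.* Records with very small features make one weight converge slowly to a value of order $\sqrt{\kappa/B}$. Under (1), this weight still has a long way to travel at time $T$. We use it to switch other records on and off. This is the step that requires $T<\frac12\kappa\ln\kappa$.

*Projections.* Consider two records with margins $s+L$ and $s-L$, where $s$ is a clock signal and $L$ is a linear form in the other weights. Their effects on those weights essentially vanish when $|s|$ is large. As $s$ crosses zero, many copies of the pair project the weights onto $\{L=0\}$.

*Copying and cancelling.* Each input bit has a chain of weights $u^0,\dots,u^B$, and the target touches only $u^0$. Up to the sign of the bit and small errors, the chain passes through these states, where $M=B^2$:

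| Time | Constraint imposed | $(u^0,u^1,u^2,\dots,u^B)$ |
|---|---|---|
| Before stage 1 | none | $((B+1)M,0,0,\dots,0)$ |
| After stage 1 | $u^0=\dots=u^B$ | $(M,M,M,\dots,M)$ |
| After stage 2 | $2u^0+u^1=0$ | $(-M/5,2M/5,M,\dots,M)$ |
| After stages 3 and 4 | $u^1=\dots=u^B=0$ | $(-M/5,0,0,\dots,0)$ |

The target then pushes $u^0$ back up. We time the stages so that it crosses zero at step $T$.

*Gates.* Each output has a record for every row of its truth table. While $u^B$ carries the input, only the matching row is active, and it writes the output bit. The size of its effect is the same for every input, as in logic designed to resist power analysis [14].

At initialization all margins are zero and all rows are active, which could leak the input. The long chain keeps the input away from the gates during this period, by an estimate in the spirit of Lieb and Robinson [15].

## V. Limits of Informed Reconstruction

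The vector in Theorem 2(1) has entries $0$, $\pm w^*$ and two further values. Call an integer $b\in[4\log_2\kappa,\,B-3]$ a *good precision* if none of these values is within $2^{-B}$ of an odd multiple of $2^{-b-1}$.

Such multiples for different $b$ in this range are at least $2^{2-B}$ apart, so at most three precisions are not good. At a good precision, the released model is exactly the rounding of $(0_k,w^*f(x),\theta^\circ)$. The release and $f(x)$ can then be computed efficiently from each other.

### A. The Threshold Is Sharp

**Corollary 1.** *Fix $\varepsilon\in(0,\frac14)$ and let $\kappa$ be sufficiently large.*

1. *If $T\ge(\frac12+\varepsilon)\kappa\ln\kappa$, then for every fixed dataset, every nonzero target of known norm with $r_T\ge\frac14$ can be reconstructed with relative error $O(\kappa^{-\varepsilon}\ln\kappa)$. This still holds if $\theta_T$ is perturbed by at most $\|z\|/(n\kappa)$.*
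2. *If $T$ satisfies (1), there are a fixed dataset and a prior on targets of a common norm, all with $r_T\ge\frac14$, such that at every good precision, every attack achieves relative error at most $0.9$ with probability at most $e^{-B/11}$.*

Rounding at a good precision is within the tolerance of part 1. The instances in part 2 therefore become easy at the same precision when training runs past the threshold.

### B. Training Can Encrypt the Target

In Corollary 1(2), the release contains no information about the target. We now show that the information can be present and still be out of reach.

Assume a semantically secure public-key encryption scheme with negligible decryption error. Assume also that, from a public key, one can efficiently build Boolean formulas computing the ciphertext from the message and the random coins. The Goldwasser–Micali scheme [16] qualifies under the quadratic residuosity assumption, since multiplication modulo a given integer has logarithmic depth.

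**Corollary 2.** *Make this assumption and fix $\varepsilon\in(0,\frac14)$. For security parameter $N$, there are $\kappa=\mathrm{poly}(N)$ and a prior on targets of a common norm with the following property. For every $T$ satisfying (1), a public key can be turned in polynomial time into a fixed dataset such that, at every good precision:*

1. *the holder of the secret key efficiently reconstructs the target with relative error at most $N^{-1/2}$, except with negligible probability;*
2. *every polynomial-time informed adversary, given the public key, achieves relative error at most $0.9$ with only negligible probability.*

Reconstructor networks are proposed in [1] as a way to assess memorization. Corollary 2 shows that the failure of all efficient reconstruction attacks does not certify its absence, even for deterministic training of a strongly convex model. The fixed dataset is not disguised, so the corollary does not concern audits that inspect the data.

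## VI. Conclusions

In our setting, informed reconstruction from logistic regression needs $(\frac12+o(1))\kappa\ln\kappa$ training steps in the worst case, and one shadow model suffices from then on. Before that time, convexity and determinism guarantee neither that a finite-precision release determines the target nor that a target it does reveal can be found efficiently. It remains open whether computational hardness can occur for natural data distributions or for weights released with unlimited precision.

## Appendix: Proofs

Throughout, $\nu=1-1/\kappa\ge3/4$. The Jacobian of a gradient step is $\nu I-A$, where $A$ is the Hessian of the data term and $0\preceq A\preceq I/4$. For every such $A$,

$$\|(\nu I-A)v\|^2\le\nu^2\|v\|^2-v^\top Av.\tag{2}$$

In particular, a gradient step is $\nu$-Lipschitz. Summing a geometric series gives the following standard fact (compare [17]).

**Lemma 1.** *If every step of a run is perturbed by a vector of norm at most $e$, then every iterate changes by at most $\kappa e$.*

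### A. Proof of Theorem 1

We may assume $z\ne0$. For $\tau\in[0,1]$, let $F_\tau$ be the objective in which the target has weight $\tau$. Let $\theta_t(\tau)$ be its iterates and put $G(\tau)=\nabla F_\tau(\theta_T(\tau))$. Then

$$\hat v-r_Tz=n\big(G(1)-G(0)\big),$$

so it suffices to bound $G'$.

Fix $\tau$. Let $g_t$, $A_t$ and $r_t$ be the gradient, data Hessian and target residual along this run. Put

$$e=\frac z{\|z\|},\qquad \delta_t=\frac n{\|z\|}\frac{d\theta_t}{d\tau},\qquad v_t=\delta_{t+1}-\delta_t.$$

Differentiating the update gives

$$\delta_0=0,\qquad\delta_{t+1}=(\nu I-A_t)\delta_t+r_te,\qquad G'(\tau)=-\frac{\|z\|}n\,v_T.$$

Subtracting consecutive updates gives

$$v_{t+1}=(\nu I-A_{t+1})v_t-(A_{t+1}-A_t)\delta_t+(r_{t+1}-r_t)e.\tag{3}$$

*Bounds on $\delta_t$.* We have $\|\delta_t\|\le\kappa$. With $d_t^2=\delta_t^\top A_t\delta_t$, inequality (2) gives

$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2-d_t^2+2\kappa+1.$$

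Hence $\sum_{t<T'}d_t^2\le3\kappa T'$ for every $T'$. In particular, some $s\in[\kappa,2\kappa)$ has $d_s^2\le6\kappa$. For this $s$,

$$\|v_s\|\le\|\delta_s\|/\kappa+\|A_s\delta_s\|+1\le2+d_s/2\le3\sqrt\kappa.$$

*Bounds on $g_t$.* Let $\bar A_t$ be the average data Hessian on the segment from $\theta_t$ to $\theta_{t+1}$. Then $g_{t+1}=(\nu I-\bar A_t)g_t$. Thus $\|g_{t+1}\|\le\nu\|g_t\|$, and $\|g_t\|\le\|g_0\|\le1/2$.

Each step decreases $F_\tau$ by at least $\|g_t\|^2/2$. Since $F_\tau\ge0$ and $F_\tau(0)\le\ln2$, we get $\|g_s\|^2\le2/\kappa$. With $a_t^2=g_t^\top\bar A_tg_t$, telescoping (2) yields

$$\sum_{t\ge s}\nu^{-2(t+1-s)}a_t^2\le\|g_s\|^2\le2/\kappa.$$

*Change in curvature.* We use $|\sigma''|\le\sigma'$, as in [18]. In one step, $\sigma'(\langle z_i,\theta\rangle)$ changes by at most $|\langle z_i,g_t\rangle|$ times its average on the segment. That average is at most $e^{1/2}$ times its initial value. By Cauchy–Schwarz over the records,

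$$\|(A_{t+1}-A_t)\delta_t\|\le a_t\big(\delta_t^\top\bar A_t\delta_t\big)^{1/2}\le2a_td_t.$$

Also $|r_{t+1}-r_t|\le\|g_t\|/4$.

Unroll (3) from $s$ and apply Cauchy–Schwarz over time:

$$\begin{aligned}\|v_T\|&\le\nu^{T-s}\Big(3\sqrt\kappa+\sum_{t=s}^{T-1}\nu^{-(t+1-s)}\big(2a_td_t+\|g_t\|/4\big)\Big)\\&\le\nu^{T-s}\Big(3\sqrt\kappa+2\sqrt{6T}+\tfrac T3\sqrt{2/\kappa}\Big).\end{aligned}$$

For $T\ge2\kappa$, the bracket is at most $6T/\sqrt\kappa$, and $\nu^{T-s}\le\exp(2-T/\kappa)$. Since $6\exp(2)<50$, integrating over $\tau$ proves the theorem. ∎

### B. Proof of Theorem 2

Asymptotic notation refers to $\kappa\to\infty$ with $\varepsilon$ and $q$ fixed. A quantity is *tiny* if it is at most $B^{-\Omega(B)}$. It remains tiny after multiplication by any fixed power of $\kappa$. Set

$$n=16\left\lceil\frac{\kappa}{16B^{10}}\right\rceil,\qquad W=\frac\kappa n\in\left[\tfrac12B^{10},B^{10}\right],$$

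$$M=B^2,\quad U=(B+1)M,\quad R=B^4,\quad S=B^5,\quad K=B^{14},\quad\Lambda=B^{30},$$

$$\xi=2U/W,\qquad\rho=1/(4q).$$

We will use $\kappa^\varepsilon\ge B^{50}$. Note that $\xi\ge B^{-7}$ and

$$W\|z_x\|=2U\sqrt k\le R,\qquad R\|z_x\|\le2B^{-2}.\tag{4}$$

#### 1) The fixed dataset

Call each output of $f$ a *gate*. By adding ignored inputs, let gate $g$ read a set $I_g$ of exactly $q$ inputs. For each gate, add $k-1$ gates with constant output $+1$ that read the cyclic shifts of $I_g$. There are now $km\le B$ gates, and every input is read by exactly $qm$ of them.

The weights consist of two *clocks* $p,a$ and a *register*

$$Y=(u^0,\dots,u^B,w),\qquad u^i\in\mathbb R^k,\quad w\in\mathbb R^{km}.$$

The target is supported on $u^0$. In the theorem, $u^0$ and the $m$ original output coordinates are listed first.

We specify a fixed record $z_i$ by its *score*, the linear form $\ell(\theta)=-\langle z_i,\theta\rangle$. The record adds $-\frac1n\sigma(\ell(\theta))\nabla\ell$ to each step.

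**Drivers.** Let $\eta_p=(\kappa B)^{-1/2}$ and $\eta_a=(\Lambda/\kappa)^{1/2}$. For each clock $c\in\{p,a\}$, include $3n/16$ records with score $-\eta_cc$ and $n/16$ records with score $\eta_cc$. Under the drivers and the ridge term alone, the clock follows

$$\bar c_0=0,\qquad\bar c_{t+1}=\nu\bar c_t+\frac{\eta_c}{16}\big(3-4\sigma(\eta_c\bar c_t)\big).$$

This sequence increases to a limit $\bar c_\infty<(\ln3)/\eta_c$. On $[0,\bar c_\infty]$, the derivative of the update lies between $\nu-\eta_c^2/16$ and $\nu-3\eta_c^2/64$.

For the slow clock, the increments $\Delta_t=\bar p_{t+1}-\bar p_t$ therefore decrease from $\Delta_0=\eta_p/16$. Since $T/\kappa=o(B)$, they satisfy

$$\begin{gathered}\Delta_T\ge\tfrac12\Delta_0e^{-T/\kappa},\qquad \Delta_t\le8\Delta_T\quad(T-2\kappa\le t\le T),\\ \tfrac12\kappa\Delta_0\le\bar p_\kappa\le\bar p_\infty\le\kappa\Delta_0.\end{gathered}\tag{5}$$

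For the fast clock,

$$\bar a_\infty\ge\frac1{2\eta_a},\qquad0\le1-\frac{\bar a_t}{\bar a_\infty}\le\exp\Big(-\frac{3\Lambda t}{64\kappa}\Big).\tag{6}$$

**Signals.** Let $\zeta\in[T-2\kappa,T-4n]$ be a real parameter, to be chosen later. All estimates are uniform in $\zeta$. Put

$$t_0=\lceil15\kappa/\Lambda\rceil,\qquad t_j=\lfloor\zeta\rfloor+(j-1)n\quad(1\le j\le5).$$

For $1\le j\le4$, *stage $j$* consists of the steps $t\in[t_j,t_{j+1})$. Let $P_j$ be the value of $\bar p$ at time $\zeta+(j-\frac12)n$, interpolating linearly. With $\alpha=4S/(n\Delta_T)$, define the linear forms

$$s_j=\alpha\Big(p-P_j\frac a{\bar a_\infty}\Big)\quad(1\le j\le4),\qquad s_0=-\rho\big(q-\tfrac12\big)M\frac a{\bar a_\infty}.$$

By (1) and (5),

$$\alpha\le128\,SW\sqrt B\;\frac{e^{T/\kappa}}{\sqrt\kappa}\le B^{16}\kappa^{-\varepsilon}\le B^{-34}.$$

Also $P_j/\bar a_\infty\le\sqrt{\Lambda/B}$, and $\|\nabla s_0\|\le M\eta_a$. Hence

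$$\|\nabla s_j\|\le B^{-19}\qquad(0\le j\le4).\tag{7}$$

**Projection records.** Define the following sets of forms, where $1\le i\le B$ and $1\le l\le k$:

$$\mathcal L_1=\Big\{\frac{u^{i-1}_l-u^i_l}4\Big\},\qquad\mathcal L_2=\Big\{\frac{2u^0_l+u^1_l}4\Big\},\qquad\mathcal L_3=\mathcal L_4=\Big\{\frac{u^i_l}4\Big\}.$$

For each $j$ and each $L\in\mathcal L_j$, include $K$ copies of the pair of records with scores $s_j+L$ and $s_j-L$.

**Gate records.** For each gate $g$ and each $\pi\in\{\pm1\}^{I_g}$, include two records with scores

$$s_0+\rho\big(\langle\pi,u^B_{I_g}\rangle-f_g(\pi)w_g\big),\qquad s_0+\rho f_g(\pi)w_g.\tag{8}$$

The register parts of a gate's $2^{q+1}$ records sum to zero.

There are $n/2$ drivers and at most $B^{17}=o(n)$ other records, all of norm less than one. Pad with zero records to obtain $n-1$ in total.

**Proof of part 2.** Without the target, the register stays at zero, because the contributions of every pair and every gate cancel there. The target perturbs each step by at most $\|z_x\|/n$. Lemma 1 and (4) give $\|Y_t\|\le R$ and $|\langle z_x,\theta_t\rangle|\le2B^{-2}$ for all $t$. This proves part 2.

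#### 2) A reference run

We first analyze a run that does not depend on $x$. Its target is $z_{\mathbf1}$, and it has the same drivers and projection records. The records of gate $g$ are replaced by the pair

$$s_0\pm L_g,\qquad L_g=\rho\Big(\sum_{l\in I_g}u^B_l-w_g\Big),$$

together with $2^{q+1}-2$ records of score $s_0$. Lemmas 2 and 3 concern this run, and $s_j(t)$ denotes the value of a signal along it.

**Lemma 2 (Timing).** *For $1\le j\le4$:*

1. *$s_j(t)\le-S$ for $t_0\le t\le t_j$, and $s_j(t)\ge S$ for $t_{j+1}\le t\le T$;*
2. *$|s_j(t)|\le1$ for at least $n/(64S)$ steps of stage $j$.*

*Moreover, $s_0(t)=-\rho(q-\frac12)M+o(1)$ for $t\ge t_1$.*

*Proof.* By (7), the records other than drivers move the clocks by at most $B^{-2}/n$ per step. By Lemma 1, the clocks stay within $WB^{-2}\le B^8$ of $(\bar p_t,\bar a_t)$. This changes each signal by at most $B^{-11}$.

Suppose $t\ge\kappa/8$. By (6), replacing $\bar a_t$ by $\bar a_\infty$ has a tiny effect. This proves the claim about $s_0$ and gives

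$$s_j(t)=\alpha(\bar p_t-P_j)+o(1).$$

The main term is increasing in $t$. By (5), its increments on $[T-2\kappa,T]$ lie between $4S/n$ and $32S/n$. It vanishes inside stage $j$, at distance at least $n/2-1$ from both ends. Both claims follow for $t\ge\kappa/8$.

For $t_0\le t<\kappa/8$, we have $\bar a_t\ge\bar a_\infty/2$ and $\bar p_t\le\kappa\Delta_0/8\le P_j/4$. Thus

$$s_j(t)\le-\alpha P_j/4+o(1)\le-SW/2+o(1).\qquad∎$$

A pair of records with scores $s\pm L$ adds $-\frac\chi n\nabla L\,\nabla L^\top Y$ to the register. Here

$$\chi=\frac{\sigma(s+L(Y))-\sigma(s-L(Y))}{L(Y)}\in\big(0,\tfrac12\big],$$

defined by continuity when $L(Y)=0$. Collecting the pairs by signal gives

$$Y_{t+1}=\Big(\nu I-\sum_{j=0}^4C_{j,t}\Big)Y_t+\frac{r_t}nz_{\mathbf1}.\tag{9}$$

The matrices $C_{j,t}$ are positive semidefinite, and their sum has norm at most $B^{17}/n\le1/4$. By (4), $\|Y_t\|\le R$ and $r_t=\frac12+O(B^{-2})$.

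Since $|L(Y_t)|\le R$, we have

$$\chi\text{ is tiny if }|s|\ge S,\qquad\chi\ge\frac1{5R}\text{ if }|s|\le1.\tag{10}$$

The first claim uses $\sigma'(v)\le e^{-|v|}$. For the second, the numerator of $\chi$ has absolute value at least $2\sigma'(2)\min\{1,|L(Y_t)|\}$, and $2\sigma'(2)>1/5$.

**Lemma 3 (Register).** *In the reference run:*

1. *for $t\le t_1$, the blocks $u^B$ and $w$ are tiny;*
2. *for $t_1\le t\le T$, we have $-o(M)\le u^B_l\le M+o(M)$ and $|w_g|=o(M)$;*
3. *at time $T$, the blocks $u^1,\dots,u^B$ are tiny, and all $w_g$ equal a common value that is at least $(e^{-2}-o(1))\rho$;*
4. *at time $T$, all $u^0_l$ are equal, and their value is negative if $\zeta=T-4n$ and positive if $\zeta=T-2\kappa$.*

*Proof.* Every gate reads $q$ inputs, and every input is read by $qm$ gates. By induction on $t$, the value $u^i_l$ is independent of $l$ and the value $w_g$ is independent of $g$.

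*Before the stages.* Let $N_i(t)$ be the norm of $(u^i,\dots,u^B,w)$. For $i\ge1$, these coordinates are coupled to the rest of the register only through $C_{1,t}+C_{2,t}$, and only to $u^{i-1}$. Principal submatrices of the matrix in (9) have norm at most one. Therefore

$$N_i(t+1)\le N_i(t)+c_tN_{i-1}(t),\qquad c_t=\|C_{1,t}+C_{2,t}\|\le K/n.\tag{11}$$

By Lemma 2 and (10), $c_t$ is tiny for $t_0\le t\le t_1$. Hence

$$\sum_{t<t_1}c_t\le16WK/\Lambda+\text{tiny}\le B^{-5}.$$

Induction on $i$ gives $N_i(t)\le RB^{-5i}$ for $t\le t_1$. Taking $i=B$ proves claim 1.

During this period, the projection records perturb $u^0$ by at most $R\sum_tc_t\le1$ in total. The target contributes $U(1-\nu^{t_1})(1+O(B^{-2}))$ to each coordinate. By (1), $\nu^{t_1}=O(\kappa^{-\varepsilon})$. It follows that

$$\|Y_{t_1}-(U\mathbf1,0,\dots,0)\|=O(B^{3/2}).$$

*During the stages.* In stage $j$, write (9) as $Y_{t+1}=(I-C_{j,t})Y_t+e_t$. The ridge term, the target, the gates and the other projection records give

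$$\|e_t\|\le R/\kappa+1/n+B/n+\text{tiny}=O(B/n).$$

Define $\tilde Y_{t_1}=(U\mathbf1,0,\dots,0)$ and, in stage $j$, put $\tilde Y_{t+1}=(I-C_{j,t})\tilde Y_t$ with the same matrices. Then

$$\|Y_t-\tilde Y_t\|=O(B^{3/2})=o(M)\qquad(t_1\le t\le t_5).\tag{12}$$

Let $V_j$ be the common kernel of $\mathcal L_j$. The symmetric matrix $I-C_{j,t}$ fixes $V_j$ and has norm at most one. The smallest nonzero eigenvalue of $\sum_{L\in\mathcal L_j}\nabla L\nabla L^\top$ is $\Omega(B^{-2})$. For $j=1$ this is the spectral gap of a path, and for the other stages it is a constant.

By (10), each step with $|s_j(t)|\le1$ thus contracts $V_j^\perp$ by a factor $1-\Omega(K/(nRB^2))$. By Lemma 2, the whole stage contracts it by

$$\exp\big(-\Omega(K/(SRB^2))\big)=\exp(-\Omega(B^3)).$$

So stage $j$ projects $\tilde Y$ orthogonally onto $V_j$, up to a tiny error. This gives the states in the table of Section IV-B. In particular, stage 2 maps $(M,M)$ to $(M,M)-\frac{3M}5(2,1)=(-\frac M5,\frac{2M}5)$.

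We also need $0\le\tilde u^B_l\le M$ at intermediate times. In stage 1, the differences $D_i=\tilde u^{i-1}_l-\tilde u^i_l$ evolve by

$$D_i\mapsto(1-2\gamma_i)D_i+\gamma_{i-1}D_{i-1}+\gamma_{i+1}D_{i+1},$$

with step-dependent $\gamma_i\in[0,\frac12]$ and missing terms read as zero. They therefore stay nonnegative. Hence $\tilde u^B_l$ is nondecreasing and never exceeds the conserved mean $M$. Stage 2 leaves it unchanged, and stages 3 and 4 multiply it by factors in $[0,1]$. Since $\tilde w=0$, (12) proves claim 2 up to time $t_5$.

*From stage 4 onward.* By (12), $N_1(t_4)=o(M)$. The coupling $c_t$ is tiny for $t_4\le t\le T$, so (11) gives $N_1(t)=o(M)$ throughout this period. This completes claim 2.

In the same period, all gate scores are at most $-\rho M/4$, so their contributions are tiny. The block $(u^1,\dots,u^B)$ is then only contracted, up to tiny errors. Stage 4 contracts it by a tiny factor, so it is tiny at time $T$.

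The outputs follow

$$w_g\mapsto\nu w_g+\frac\rho n\big(\sigma(s_0+L_g)-\sigma(s_0-L_g)\big).$$

By claim 2, the second sigmoid is tiny for $t_1\le t\le T$. During the $n$ steps of stage 2, we have $u^B_l=M+o(M)$, so the first sigmoid is one up to a tiny error. As $w_g$ is tiny at time $t_1$, its final value is at least $\rho\nu^{2\kappa}$ minus a tiny term. This proves claim 3.

Finally, $u^0_l=-M/5+o(M)$ at time $t_5$. If $\zeta=T-4n$, then $t_5=T$ and the final value is negative. If $\zeta=T-2\kappa$, at least $\kappa$ further steps follow. Each maps $u^0_l$ to $\nu u^0_l+r_t\xi/n$, up to a tiny error. The final value is then at least $(1-e^{-1}-o(1))U-M>0$. ∎

#### 3) Comparison with the actual run

Fix $x$. Change coordinates by multiplying each $u^i_l$ by $x_l$ and each $w_g$ by $f_g(x)$. This transformation is orthogonal, so it commutes with gradient descent.

In the new coordinates the target is $z_{\mathbf1}$, and the drivers and projection pairs are unchanged. The gate records still have the form (8), now with truth tables that take the value $1$ at $\pi=\mathbf1$. In particular, each gate has a record with score $s_0+L_g$, which it shares with the reference dataset.

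We compare the two gradient steps at the reference iterate.

- **For $t<t_1$:** by Lemma 3(1), all $2^{q+1}$ scores of a gate equal $s_0$ up to a tiny error, in both datasets. In both datasets, the gradients of these scores sum to $2^{q+1}\nabla s_0$. The two steps therefore differ by a tiny vector.
- **For $t_1\le t<T$:** by Lemmas 2 and 3(2), every gate record other than the shared one has score at most
$$\rho\big((q-1)M+o(M)\big)-\rho\big(q-\tfrac12\big)M\le-\rho M/4.$$
This holds in both datasets, so the steps again differ by a tiny vector.

By Lemma 1, the transformed run stays within a tiny distance of the reference run. Undoing the sign changes gives, at time $T$ and up to tiny errors,

$$u^0=u^*x,\qquad u^1=\dots=u^B=0,\qquad w_g=w^*f_g(x).$$

Here $u^*$, $w^*$ and both clock values come from the reference run, so they are independent of $x$. Since $e^{-2}>1/8$, we have $w^*\ge1/(32q)$ with room to spare.

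#### 4) Choosing the timing

All iterates have norm at most $\kappa$. Changing each record by at most $e$ within the unit ball therefore changes a step by at most $(1+\kappa/4)e$. By Lemma 1, it changes each iterate by at most $\kappa^2e$.

The records are $\mathrm{poly}(\kappa)$-Lipschitz in $\zeta$, and hence so is $u^*$. By Lemma 3(4), $u^*$ has opposite signs at the ends of the interval for $\zeta$. Bisection finds $\zeta$ with $|u^*|\le2^{-2B}$, using $O(B)$ simulations of the reference run with $O(B)$-bit arithmetic.

Finally, round the records, $\xi$, $w^*$ and the two final clock values to $O(B)$ bits, with a large enough constant. The same Lipschitz bound shows that the total error is at most $2^{-B}$ and that part 2 is preserved. The construction takes $\mathrm{poly}(\kappa)$ time. ∎

### C. Proof of Corollary 1

For part 1, $\nabla F_0$ is $1$-Lipschitz, so the perturbation changes $\hat v$ by at most $\|z\|/\kappa$. The bound in Theorem 1 decreases in $T$ for $T\ge\kappa$. Thus $\|\hat v-r_Tz\|=O(\kappa^{-\varepsilon}\ln\kappa)\|z\|$. The candidate $\|z\|\hat v/\|\hat v\|$ has relative error at most $2\|\hat v-r_Tz\|/(r_T\|z\|)$, as required.

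For part 2, apply Theorem 2 with $k=B$, $m=q=1$ and $f$ constant, and take $x$ uniform. The release does not depend on $x$, so neither does the candidate. Relative error at most $0.9$ forces the cosine between the candidate and the target to be at least $\sqrt{0.19}$. By Hoeffding's inequality, this has probability at most $e^{-0.095B}\le e^{-B/11}$. ∎

### D. Proof of Corollary 2

We use the following result of Applebaum, Ishai and Kushilevitz [19]. Given Boolean formulas for a map $h$, one can construct in polynomial time a $4$-local map $\hat h(v;\omega)$, a decoder and a simulator. The decoder recovers $h(v)$ from $\hat h(v;\omega)$. The simulator, given only $h(v)$, samples the distribution of $\hat h(v;\omega)$ for uniform $\omega$. Both run in polynomial time.

Let $h$ be encryption, viewed as a function of a message $\mu\in\{\pm1\}^N$ and the encryption coins. Let $k_0=\mathrm{poly}(N)$ bound the total number of encryption and encoding coins. Form $x$ from $k_0$ copies of a uniform message $\mu$, followed by $k_0$ uniform bits. Let $f$ apply $\hat h$ to the first copy of $\mu$, using those bits as coins. Apply Theorem 2 with $q=4$ and with $\kappa=\mathrm{poly}(N)$ large enough that $km\le B$.

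The key holder reads $f(x)$ from the release, decodes the ciphertext, and decrypts $\mu$. Filling in the message coordinates and setting the others to zero gives relative error $(N+1)^{-1/2}$. This proves part 1.

For part 2, let $z^{\mathrm{msg}}$ and $\hat z^{\mathrm{msg}}$ be the restrictions of the target and the candidate to the message coordinates. For large $N$, relative error at most $0.9$ implies

$$\|\hat z^{\mathrm{msg}}-z^{\mathrm{msg}}\|\le0.95\,\|z^{\mathrm{msg}}\|.\tag{13}$$

This event can be tested efficiently given $\mu$ and $\hat z$.

From the public key and an encryption of $\mu$, one can generate the adversary's entire view. First construct the fixed dataset. Then sample $f(x)$ with the simulator and round $(0_k,w^*f(x),\theta^\circ)$. By semantic security, the probability of (13) changes negligibly if the ciphertext instead encrypts an independent message.

In that experiment, the candidate is independent of $\mu$. Event (13) forces a cosine of at least $0.3$ between $\hat z^{\mathrm{msg}}$ and $z^{\mathrm{msg}}$. Hoeffding's inequality over the $N$ bits of $\mu$ bounds its probability by $e^{-0.045N}$. ∎
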